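# EnvZO: A Log-Determinant Law for Stepsizes in Forward-Only Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning saves memory by moving the parameters in place along isotropic random directions, so the optimizer chooses only one scalar per direction. We determine how much second-order information these scalars can carry. Consider a linearized network with tangent kernel $K$, a smooth convex head, and a minimizer within distance $R$. For every spectrum of effective dimension at least 4, the optimal number of steps to reach a small error $\epsilon$ is $\Theta(\log\det(I+R^2K/\epsilon))$. The lower bound holds even for rules that know the whole problem. It is attained by the **Env**elope-stepsized **Z**eroth-**O**rder method (EnvZO), which uses two forward passes per step, keeps no parameter-sized state, and extends to nonlinear networks with a stable kernel. If the eigenvalues decay as $i^{-p}$ with $p>1$, EnvZO takes $O(\epsilon^{-1/p})$ passes, which is optimal among all forward-only algorithms. Every rule based on slope and directional curvature needs $\Omega(1/\epsilon)$. For $1<p<2$, a second rule attains the optimal rate while storing only $O(\log(1/\epsilon))$ hidden-state vectors.

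## 1 Introduction

MeZO (Malladi et al., 2023) trains a network at the memory cost of inference. It draws a Gaussian direction, measures a slope, updates the weights in place, and discards the direction. The price is slow progress on ill-conditioned losses. Preconditioners such as HiZOO (Zhao et al., 2025) address this by reshaping the directions, but they bring back a parameter-sized state.

GaNsZO (2026) proposes to leave the directions isotropic and put the curvature information into the stepsize. It computes the Gauss-Newton curvature along each direction from the change in the last hidden state. Its guarantee, however, still scales with the Hessian trace, as MeZO's does. The question behind the proposal remains: *can a scalar stepsize do the work of a preconditioner?*

We prove that it can, provided the rule uses the hidden-state difference as a vector and does not aim for the locally optimal step. The main contributions are:

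1. **The exact power of a stepsize.** On least squares, the best possible rule needs $(1\pm3/d_{\rm eff})\log\det(I+sK)$ steps, up to rounding, to match one exact damped Gauss-Newton step with parameter $s$ (Theorem 3.2). The locally optimal step can be slower by an arbitrarily large power (Theorem 3.1).
2. **A forward-only rule that attains it.** EnvZO matches this count up to a universal constant for every smooth convex head (Theorem 4.1). Nonlinearity of the network adds one term (Theorem 4.2).
3. **Optimality with logarithmic memory.** No forward-only algorithm, whatever its preconditioner, improves on EnvZO by more than a logarithm, or by more than a constant under power-law decay (Theorem 4.4). For $1<p<2$, logarithmically many hidden-state buffers suffice for the optimal rate (Theorem 4.3).

## 2 Related Works

**Zeroth-Order Optimization.** Gaussian random search was analyzed by Nesterov & Spokoiny (2017). For quadratics with Hessian $H$, Yue et al. (2023) obtained $\tilde O(\operatorname{tr}H/\epsilon)$ queries, and $\tilde O(\operatorname{tr}(H^{1/2})/\sqrt\epsilon+d)$ with momentum. Dorn et al. (2026) give tight dimension-dependent bounds for quadratics when only the loss is observed. PseuZO (Yue et al., 2025) and GaNsZO use the richer oracle studied here.

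**Stepsizes along Random Directions.** Exact line search is studied by Stich et al. (2013), and by Lorenz et al. (2023) for adjoint-free least squares with little memory. Jägersküpper (2007) proved dimension-dependent lower bounds for search along isotropic lines. Theorem 3.2 is a two-sided, spectrum-dependent counterpart. The arXiv version of GaNsZO shows that directional curvature helps in fixed dimension with one outlying eigenvalue. Theorem 3.1 shows that it cannot beat the trace rate under a power law.

**Sketching and Acceleration.** For a linear model, optimizing jointly over about as many random directions as the statistical dimension is known to suffice (Bach, 2017; Lacotte & Pilanci, 2022). That approach stores all responses and assigns the coefficients afterwards. Our rules fix each coefficient before the next direction is drawn, and Theorem 4.3 also removes the storage. For quadratics, the exponent $1/p$ is foreshadowed by the infinite-memory SGD of Yarotsky (2025), and by the momentum bound above at $d\approx\epsilon^{-1/p}$. We need neither a quadratic head nor a Lipschitz Hessian. Our recursion combines accelerated proximal steps (Güler, 1992) with levels of sketches in the spirit of Dereziński & Sidford (2025). Li et al. (2026) store momentum in output space for training with backpropagation.

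## 3 Motivation and Analysis

### 3.1 Preliminaries

The loss on a fixed batch is $L=g\circ h$. The head $g:\mathbb R^m\to\mathbb R$ is known, convex, bounded below, and has a 1-Lipschitz gradient. After scaling, this covers cross-entropy with a fixed output layer. The network $h:\mathbb R^d\to\mathbb R^m$ is available only through forward passes. Except in Theorem 4.2, we use the Gauss-Newton model
$$h(\theta)=h_0+J(\theta-\theta_0),\qquad J\neq0 .$$
Two passes give the response $u=Jz$ to a direction $z$. *Least squares* means $g(x)=\frac12\|x-y\|^2$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K=JJ^\top$, and define
$$d_{\rm eff}=\frac{\operatorname{tr}K}{\lambda_1},\qquad k(s)=\sum_i\frac{s\lambda_i}{1+s\lambda_i},\qquad \Lambda(s)=\log\det(I+sK).$$
Comparing terms gives $k(s)\le\Lambda(s)\le k(s)(1+\log(1+s\lambda_1))$. With $L_*=\inf L$, our benchmark is the exact proximal, or damped Gauss-Newton, step:
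$$\Delta(s)=\min_\theta\Big\{L(\theta)+\frac{\|\theta-\theta_0\|^2}{2s}\Big\}-L_* .$$
If a minimizer lies within distance $R$ of $\theta_0$, then $\Delta(s)\le R^2/(2s)$.

A **stepsize rule** sets $\theta_t=\theta_{t-1}+a_tz_t$ and returns $\theta_T$. Here $z_t\sim\mathcal N(0,I_d)$ is independent of the past, and $a_t\in\mathbb R$ may depend on $z_t$, the past, and private randomness.

A **power law** means $\lambda_i=\min\{1,(D/i)^p\}$ with $p>1$, an integer $D\ge1$, and rank at least $D(R^2/\epsilon)^{1/p}$. Then $\operatorname{tr}K\asymp_p D$, and $k(s)\asymp_p\Lambda(s)\asymp_p Ds^{1/p}$ at $s=R^2/\epsilon\ge1$.

### 3.2 Revisiting the Locally Optimal Stepsize

A **line rule** is a stepsize rule that depends on the current direction only through the slope $\langle\nabla L(\theta_{t-1}),z_t\rangle$ and the curvature $z_t^\top\nabla^2L\,z_t$. It may also know the whole problem and the whole past. On least squares, this class contains MeZO with any schedule, GaNsZO with any smoothing, and exact line search.

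**Theorem 3.1 (Line rules pay the trace).** *For every power law and $\epsilon\le c_pR^2$, there is a least-squares problem, with a minimizer within distance $R$, on which every line rule needs $T\ge c_p\operatorname{tr}(K)R^2/\epsilon$ steps to reach $\mathbb EL(\theta_T)-L_*\le\epsilon$.*

Unrestricted stepsizes obey a different law.

**Theorem 3.2 (Log-determinant law).** *Consider any least-squares problem with $d_{\rm eff}>3$ and $L(\theta_0)>L_*$. Let $T^*(s)$ be the least $T$ for which some stepsize rule, possibly knowing the whole problem, achieves $\mathbb EL(\theta_T)-L_*\le\Delta(s)$. For all $s>0$,*
$$\Big(1-\frac3{d_{\rm eff}}\Big)\Lambda(s)\ \le\ T^*(s)\ \le\ \Big\lceil\Big(1+\frac3{d_{\rm eff}}\Big)\Lambda(s)\Big\rceil .$$

All proofs are in Appendix A.

## 4 Our Method

### 4.1 Motivation

With residual $r=h(\theta)-y$, the rule that attains Theorem 3.2 is
$$a=-\frac{u^\top(I+\sigma K)^{-1}r}{u^\top(I+\sigma K)^{-1}u},$$
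where $\sigma$ decreases from about $s$ to $0$. Only its last step is locally optimal. The numerator satisfies
$$\mathbb E\big[z\,u^\top(I+\sigma K)^{-1}r\big]=(I+\sigma J^\top J)^{-1}\nabla L(\theta).$$
Thus a scalar multiple of an isotropic direction applies the full Gauss-Newton preconditioner in expectation.

The rule needs $K$, but each response $u$ is a sample from $\mathcal N(0,K)$. Forward passes therefore supply the missing information. For a general head, we replace the filtered residual by the gradient of a Moreau envelope.

### 4.2 Envelope-Stepsized ZO

Given $U\in\mathbb R^{m\times N}$, put $\hat K=UU^\top$, $M_\sigma=(I+\sigma\hat K)^{-1}$, and
$$\Phi_\sigma(x)=\min_{c\in\mathbb R^N}\Big\{g(x+Uc)+\frac{\|c\|^2}{2\sigma}\Big\},\qquad\Phi_0=g .$$
Computing $\nabla\Phi_\sigma$ is a strongly convex problem in $N$ variables that involves only the head.

**Algorithm 1: EnvZO**

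*Require:* $s>0$ and damping $\beta_0\ge0$. Write $\beta(\sigma)=\Lambda'(\sigma)+\beta_0$.

- **(A) Probe.** Draw $N=\lceil C(1+\Lambda(s))\rceil$ directions and take stepsize zero, where $C$ is a large universal constant. Store the responses as $U=[u^1,\dots,u^N]/\sqrt N$.
- **(B) Schedule.** Starting from $0$, iterate $\sigma\mapsto\min\{s,\sigma+1/(50\beta(\sigma))\}$ until reaching $s$. List the values in reverse as $s=\sigma_0>\dots>\sigma_n=0$.
- **(C) Update.** For $t=1,\dots,n$, draw $z_t$, measure its response $u_t$, and set
$$\theta_t=\theta_{t-1}-\frac{\langle\nabla\Phi_{\sigma_t}(h(\theta_{t-1})),u_t\rangle}{u_t^\top M_{\sigma_t}u_t+\beta(\sigma_t)}\,z_t .$$

Our second method, EnvZO-L, avoids storing $U$. It runs nested accelerated iterations in hidden-state space. The final weight of each direction is known when the direction is drawn, so that weight is applied to $\theta$ immediately.

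**Algorithm 2: EnvZO-L**

*Require:* $s>0$ and an integer $b\ge3$. Write $A_i=i(i+1)/2$, $A=A_b$, and $s_j=(A/4)^j/(3\operatorname{tr}K)$. Call $\mathrm{Cycle}(j,h_0,1)$ for the least $j\geq0$ with $s_j\ge s$.

*Function* $\mathrm{Cycle}(j,x,\omega)$:

1. If $j=0$, draw $z$ and measure $u$. Set $w=\nabla g(x)$, $c=s_0\langle w,u\rangle$, and $\theta\leftarrow\theta-\omega cz$. Return $(x-cu,\,w)$.
2. Otherwise set $\gamma=s_{j-1}/4$, $n=\lceil3A^2k(\gamma)\rceil$, and $x_0=v=x$.
3. For $i=1,\dots,b$:
   - Set $y_i=(A_{i-1}x_{i-1}+iv)/A_i$ and $(x_i,w_i)=\mathrm{Cycle}(j-1,y_i,\omega A_i/A)$.
   - Repeat $n$ times: draw $z$, measure $u$, and set $c=\gamma i\langle w_i,u\rangle/n$. Then update $v\leftarrow v-cu$ and $\theta\leftarrow\theta-\omega(1-A_i/A)cz$.
4. Return $(x_b,\ \sum_iiw_i/A)$.

Both algorithms are stepsize rules. Neither uses the eigenvectors of $K$. Known upper bounds can replace the eigenvalues in their parameters and step counts.

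### 4.3 Theoretical Analysis

Let $\theta_{\rm out}$ denote the last iterate. Step counts include the probes.

**Theorem 4.1.** *With $\beta_0=0$, EnvZO takes $O(1+\Lambda(s))$ steps and satisfies $\mathbb EL(\theta_{\rm out})-L_*\le30\Delta(s)$.*

EnvZO reads the true hidden state at every step, so it tolerates a changing Jacobian. In the next theorem, responses are the derivatives $J(\theta)z$, as in the small-perturbation analysis of GaNsZO. The quantities $K$, $L_*$, $\Delta$ and $R$ refer to the linearization at $\theta_0$.

**Theorem 4.2 (Nonlinear networks).** *Suppose that $h$ is $C^1$ and that, for all $\theta$, $a$ and $z$,*
$$\tfrac12K\preceq J(\theta)J(\theta)^\top\preceq2K,\qquad\|h(\theta+az)-h(\theta)-aJ(\theta)z\|\le a^2\rho(z),$$
*where $\mathbb E\rho(z)^4\le\tau^4$ for standard Gaussian $z$. With $s=200R^2/\epsilon$ and $\beta_0=200\tau\sqrt\epsilon$, EnvZO takes*
$$O\big(1+\Lambda(R^2/\epsilon)+\tau R^2/\sqrt\epsilon\big)$$
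*steps, and $L(\theta_{\rm out})\le\inf L+\epsilon$ with probability at least $0.9$.*

Here $L$ may be nonconvex, and $J(\theta)$ need not stay near $J(\theta_0)$.

**Theorem 4.3 (Logarithmic memory).** *Fix $\alpha\in(\frac12,1)$ and choose $b$ with $b\le(b(b+1)/8)^\alpha$. EnvZO-L satisfies $\mathbb EL(\theta_{\rm out})-L_*\le\Delta(s)$. It stores $O(\log(2+s\operatorname{tr}K))$ vectors in $\mathbb R^m$, and its number of steps is*
$$O_\alpha\Big(1+\sum_i\min\{s\lambda_i,(s\lambda_i)^\alpha\}\Big).$$

The next bound covers algorithms with arbitrary directions and unlimited memory.

**Theorem 4.4.** *Fix a spectrum and $\epsilon\le\lambda_1R^2/4$. Suppose a randomized algorithm evaluates $h$ at $T$ adaptively chosen points, including its output. If its expected error is at most $\epsilon$ on every least-squares problem with this spectrum and a minimizer within distance $R$, then $T>k(R^2/\epsilon)/8$.*

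**Corollary 4.5.** *Fix a spectrum with $d_{\rm eff}\ge4$, and let $\epsilon\le\lambda_1R^2/4$. Over problems with this spectrum and a minimizer within distance $R$, the minimax number of steps of a stepsize rule for expected error $\epsilon$ is*
$$\Theta\big(\log\det(I+R^2K/\epsilon)\big),$$
*with universal constants. No forward-only algorithm gains more than a factor $O(\log(\lambda_1R^2/\epsilon))$.*

## 5 Forward-Pass and Memory Comparison

The table specializes the results to power laws, with $s=R^2/\epsilon$ large and constants depending on $p$ and $\alpha$.

| Method | Range | Forward passes | Stored hidden-state vectors |
|---|---|---|---|
| Any line rule, including MeZO and GaNsZO | $p>1$ | $\Omega(Ds)$ | any number |
| **EnvZO** | $p>1$ | $O(Ds^{1/p})$ | $O(Ds^{1/p})$ |
| **EnvZO-L**, $\frac12<\alpha<\frac1p$ | $1<p<2$ | $O(Ds^{1/p})$ | $O(\log(Ds))$ |
| **EnvZO-L**, any $\alpha\in(\frac12,1)$ | $p\ge2$ | $O(Ds^\alpha)$ | $O(\log(Ds))$ |
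| Any forward-only algorithm | $p>1$ | $\Omega(Ds^{1/p})$ | any number |

The EnvZO-L rows follow by splitting the sum in Theorem 4.3 at $i=D$ and $i=Ds^{1/p}$. The last row includes every diagonal or full-matrix preconditioner learned from forward passes.

## 6 Conclusions

A scalar stepsize on isotropic directions achieves, up to a logarithm, the best worst-case rate of any forward-only method. Its exact cost is a log-determinant, and reaching that cost requires more of the hidden-state difference than its slope and curvature.

The analysis assumes a fixed batch, a fixed head and exact arithmetic, and it does not count computation on the head. We report no experiments. We have not shown that logarithmic memory suffices for the optimal rate when $p\ge2$, or for nonlinear networks.

## References

- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
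- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.
- Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- GaNsZO: Gauss-Newton step-sized zeroth-order optimization for memory-efficient LLM fine-tuning. arXiv:2612.07143, 2026.
- O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.
- J. Jägersküpper. Lower bounds for hit-and-run optimization. Report CI-229/07, Universität Dortmund, 2007.
- V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- J. Lacotte, M. Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization. *IEEE Trans. Inf. Theory*, 2022.
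- Y. Li, Z. Fan, N. Tran, K.-T. Yong. Backpropagated output momentum. arXiv:2609.36738, 2026.
- D. Lorenz, F. Schneppe, L. Tondji. Linearly convergent adjoint free solution of least squares problems by random descent. arXiv:2306.01946, 2023.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- S. Stich, C. Müller, B. Gärtner. Optimization of convex functions with random pursuit. *SIAM J. Optim.*, 2013.
- D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
- P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.
- P. Yue, X. Yang, M. Xiao, Z. Lin. PseuZO: Pseudo-zeroth-order algorithm for training deep neural networks. *NeurIPS*, 2025.
- Y. Zhao et al. Second-order fine-tuning without pain for LLMs. *ICLR*, 2025.

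## A Proofs

For $u\sim\mathcal N(0,K)$ and $M\succeq0$, the Gaussian fourth-moment formula gives
$$\mathbb E\big[\langle w,u\rangle^2u^\top Mu\big]\le3\operatorname{tr}(MK)\,w^\top Kw.\tag{1}$$
Two further Gaussian lemmas are stated and proved in Section A.6.

### A.1 Proof of Theorem 3.2 and Corollary 4.5

We use the backward recursion of linear-quadratic control. Let $\theta^*$ be a minimizer, and put
$$e=\theta-\theta^*,\qquad H=J^\top J,\qquad P_\sigma=H(I+\sigma H)^{-1},\qquad V_\sigma(e)=\tfrac12e^\top P_\sigma e .$$
Then $V_0=L-L_*$. Also $V_s(e_0)=\Delta(s)$, which is strictly decreasing in $s$.

Fix $\sigma$, and write $P=P_\sigma$, $\nu=\|P\|$ and $t=\operatorname{tr}P=\Lambda'(\sigma)$. The $i$-th eigenvalue of $P$ is at least $\nu\lambda_i/\lambda_1$, so $t/\nu\ge d_{\rm eff}$. Minimizing over the stepsize gives
$$\mathbb E\min_aV_\sigma(e+az)=\tfrac12e^\top\Big(P-P\,\mathbb E\Big[\frac{zz^\top}{z^\top Pz}\Big]P\Big)e .$$
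Set $\delta_+=1/(t-3\nu)$ and $\delta_-=1/(t+2\nu)$. For $0\le x\le\nu$,
$$1-\frac{x}{t-2\nu}\ge\frac1{1+\delta_+x},\qquad 1-\frac x{t+2\nu}\le\frac1{1+\delta_-x}.$$
Since $P_{\sigma+\delta}=P(I+\delta P)^{-1}$, Lemma A.1 yields
$$V_{\sigma+\delta_+}(e)\le\mathbb E\min_aV_\sigma(e+az)\le V_{\sigma+\delta_-}(e).\tag2$$
The increment $\Lambda(\sigma+\delta)-\Lambda(\sigma)=\log\det(I+\delta P)$ lies between $\delta t/(1+\delta\nu)$ and $\delta t$. Hence adding $\delta_+$ raises $\Lambda$ by at most $(1-3/d_{\rm eff})^{-1}$, and adding $\delta_-$ raises it by at least $(1+3/d_{\rm eff})^{-1}$.

For any rule, apply the left side of (2) backwards from step $T$, starting at $\sigma=0$. This gives $\mathbb EV_0(e_T)\ge\Delta(\sigma)$ for some $\sigma$ with $\Lambda(\sigma)\le T/(1-3/d_{\rm eff})$. Error at most $\Delta(s)$ forces $\sigma\ge s$, which proves the lower bound.

For the upper bound, build the backward sequence with $\delta_-$ and take the minimizing stepsizes. Then $\mathbb EV_0(e_T)\le\Delta(\sigma)$ with $\Lambda(\sigma)\ge T/(1+3/d_{\rm eff})$. $\square$

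For the corollary, let $e_0$ be $R$ times a top unit eigenvector of $H$. Then $\Delta(s)=R^2/(2s+2/\lambda_1)$, which equals $\epsilon$ at some $s\ge R^2/(4\epsilon)$. Theorem 3.2 and the concavity of $\Lambda$ give $T\ge\Lambda(R^2/\epsilon)/16$. Theorem 4.1 with $s=15R^2/\epsilon$ gives the matching upper bound. The last claim follows from Theorem 4.4 and the comparison of $k$ and $\Lambda$ in Section 3.1. $\square$

### A.2 Proof of Theorems 4.1 and 4.2

We work under the assumptions of Theorem 4.2. The affine case has $\tau=0$.

All Jacobians have the same range as $K$, so $h$ takes values in $h_0+\operatorname{range}K$. In particular, $\inf L\ge L_*$. Restrict $g$ to this affine space and subtract $L_*$. This does not change the algorithm, and now $\inf g=0$.

**The envelope.** Fenchel duality gives
$$\Phi_\sigma(x)=\max_w\big\{\langle w,x\rangle-g^*(w)-\tfrac\sigma2w^\top\hat Kw\big\},\tag3$$
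with maximizer $w=\nabla\Phi_\sigma(x)$. Because $g^*$ is 1-strongly convex,
$$\Phi_\sigma(x+v)\le\Phi_\sigma(x)+\langle w,v\rangle+\tfrac12v^\top M_\sigma v.\tag4$$
Minimizing the right side over $v$ and using $\Phi_\sigma\ge0$ gives
$$\|w\|^2\le w^\top M_\sigma^{-1}w\le2\Phi_\sigma(x).\tag5$$
Substituting the same $w$ into (3) at $\sigma+\delta$ gives
$$\Phi_\sigma(x)\le\Phi_{\sigma+\delta}(x)+\tfrac\delta2w^\top\hat Kw.\tag6$$

**The probes.** We use the following consequence of Koltchinskii & Lounici (2017). If $\|\Sigma\|\le1$, $t\ge1$ and $N\ge C'(\operatorname{tr}\Sigma+t)$, then the sample covariance of $N$ independent $\mathcal N(0,\Sigma)$ vectors is within $1/2$ of $\Sigma$ in operator norm, with probability at least $1-e^{-t}$.

Apply this to the vectors $(K+I/s)^{-1/2}u^i$, for which $\operatorname{tr}\Sigma=k(s)\le\Lambda(s)$. On an event $\mathcal E$ of probability at least $1-e^{-4\Lambda(s)-4}$,
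$$\tfrac12K-\tfrac1{2s}I\preceq\hat K\preceq\tfrac32K+\tfrac1{2s}I.\tag7$$
Fix probes in $\mathcal E$. Then $M_\sigma\preceq2(I+\sigma K)^{-1}$ for all $\sigma\le s$.

Our potential is $Y_t=\Phi_{\sigma_t}(h(\theta_t))$, so $Y_n$ is the final error. By (3), (7) and (5),
$$Y_0\le\Delta(s/2)+\tfrac14\|\nabla\Phi_s(h_0)\|^2\le2\Delta(s)+\tfrac12Y_0 .$$
Thus $Y_0\le4\Delta(s)$.

**Lowering $\sigma$.** Condition on the history before step $t$. Abbreviate
$$\sigma=\sigma_t,\quad\delta=\sigma_{t-1}-\sigma_t,\quad\beta=\beta(\sigma),\quad x=h(\theta_{t-1}),\quad\phi=\Phi_\sigma(x),\quad w=\nabla\Phi_\sigma(x).$$
The response $u=u_t$ is centered Gaussian with a covariance $K'$ satisfying $K/2\preceq K'\preceq2K$. Put $X=w^\top K'w$. Then
$$\operatorname{tr}(M_\sigma K')\le4\beta,\qquad X\le\operatorname{tr}(M_\sigma K')\,w^\top M_\sigma^{-1}w\le8\beta\phi.\tag8$$
By (5)–(7) and $\delta\le1/(50\beta)$,
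$$\phi\le Y_{t-1}+\frac{3X}{100\beta}+\frac\delta{2s}\phi.\tag9$$
Together with (8) and $\delta\le s$, this implies $\phi\le4Y_{t-1}$.

**Moving $\theta$.** Let $a$ be the algorithm's stepsize. By (4),
$$\Phi_\sigma(x+au)\le\phi-\frac{\langle w,u\rangle^2}{2(u^\top M_\sigma u+\beta)}.\tag{10}$$
As in the analysis of GaNsZO, Cauchy–Schwarz bounds the expected decrease from below by
$$\frac{(\mathbb E|\langle w,u\rangle|)^2}{2\,\mathbb E(u^\top M_\sigma u+\beta)}\ge\frac X{5\pi\beta}\ge\frac X{16\beta}.$$
The true new hidden state is $x+au+r$, with $\|r\|\le\langle w,u\rangle^2\rho(z)/\beta^2$. By (4), (5) and (10), the remainder $r$ raises the envelope by at most $\sqrt{2\phi}\|r\|+\frac12\|r\|^2$. Cauchy–Schwarz gives
$$\mathbb E\|r\|\le\sqrt3\,\tau X/\beta^2,\qquad\mathbb E\|r\|^2\le\sqrt{105}\,\tau^2X^2/\beta^4 .$$
Set $\chi=\tau\sqrt\phi/\beta$. By (8), the expected cost of $r$ is at most $(\sqrt6\chi+41\chi^2)X/\beta$.

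Suppose that $\tau=0$ or $Y_{t-1}\le\epsilon$. Then $\chi\le1/100$, and this cost is at most $X/(32\beta)$. With (9), we obtain
$$\mathbb E[Y_t\mid\text{past}]\le\phi-\frac X{32\beta}\le\Big(1+\frac{2\delta}s\Big)Y_{t-1}.\tag{11}$$

**The nonlinear case.** By (11), the process $e^{2\sigma_t/s}Y_t$, stopped when $Y_t$ first exceeds $\epsilon$, is a nonnegative supermartingale. Markov's inequality gives
$$\Pr(Y_n>\epsilon)\le4e^2\Delta(s)/\epsilon+e^{-4}<0.1 .$$

**The affine case.** No stopping is needed, so $\mathbb E[Y_n1_{\mathcal E}]\le4e^2\Delta(s)$. It remains to bound the contribution of $\mathcal E^c$.

For arbitrary probes, $\Phi_\sigma(x)$ is convex and continuous in $\sigma$. By (5) and (6), its right derivative is at least $-\|\hat K\|\Phi_\sigma(x)/(1+\sigma\|\hat K\|)$. Hence $(1+\sigma\|\hat K\|)\Phi_\sigma(x)$ is nondecreasing in $\sigma$. Together with (10), this gives
$$Y_n\le(1+s\|\hat K\|)Y_0\le(1+s\operatorname{tr}\hat K)\,g(h_0).$$
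The same monotonicity with $K$ in place of $\hat K$ gives $g(h_0)\le(1+s\lambda_1)\Delta(s)\le e^{\Lambda(s)}\Delta(s)$. Also
$$\mathbb E(1+s\operatorname{tr}\hat K)^2\le3(1+s\operatorname{tr}K)^2\le3e^{2\Lambda(s)}.$$
By Cauchy–Schwarz, $\mathbb E[Y_n1_{\mathcal E^c}]\le\sqrt3e^{-2}\Delta(s)$. The two contributions sum to at most $30\Delta(s)$.

**The number of steps.** Increasing $\sigma$ by $\delta$ changes each summand $q=\lambda_i/(1+\sigma\lambda_i)$ of $\Lambda'(\sigma)$ to $q/(1+\delta q)$, and $q\le\beta(\sigma)$. So on an interval $[\sigma,\sigma+1/(50\beta(\sigma))]$, the function $\beta$ stays above $\frac{50}{51}\beta(\sigma)$ and has integral at least $1/51$. Therefore
$$n\le1+51\int_0^s\beta=1+51(\Lambda(s)+s\beta_0).$$
Adding the $N$ probes proves both step counts. $\square$

### A.3 Proof of Theorem 4.3

Write $|w|^2=w^\top Kw$ and
$$\mathcal D_s(w;x)=\langle w,x\rangle-g^*(w)-\tfrac s2|w|^2 .$$
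Weak duality gives $\mathcal D_s(w;h_0)\le L_*+\Delta(s)$. We prove by induction that, for every $x$, the output $(x^+,w)$ of $\mathrm{Cycle}(j,x,\omega)$ satisfies
$$\mathbb Eg(x^+)\le\mathbb E\,\mathcal D_{s_j}(w;x).\tag{12}$$
All expectations below are finite, because $\nabla g$ is Lipschitz and each returned $w$ is a convex combination of gradients.

**Base case.** Let $w=\nabla g(x)$. By smoothness and (1),
$$\mathbb Eg(x^+)\le g(x)-s_0|w|^2+\tfrac32s_0^2\operatorname{tr}(K)|w|^2=\mathcal D_{s_0}(w;x).$$

**Induction step.** Let $v_i$ be the value of $v$ after round $i$, with $v_0=x$. Then $v_i=v_{i-1}-\gamma i(Kw_i+\xi_i)$, where $\xi_i$ has mean zero given the history up to $w_i$. Put $S=I+\gamma K$. By (1) and the choice of $n$,
$$\mathbb E\,\xi_i^\top S^{-1}\xi_i\le\frac{3k(\gamma)}{n\gamma}\mathbb E|w_i|^2\le\frac{\mathbb E|w_i|^2}{A^2\gamma}.\tag{13}$$

The affine function $\ell_i=\langle w_i,\cdot\rangle-g^*(w_i)$ lies below $g$. Since $s_{j-1}=4\gamma$, the induction hypothesis at $y_i$ gives
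$$A_i\,\mathbb Eg(x_i)\le\mathbb E\big[A_{i-1}g(x_{i-1})+i\ell_i(v_{i-1})-2\gamma A_i|w_i|^2\big].$$
Summing over $i$ and expanding $v_{i-1}$ yields
$$A\,\mathbb Eg(x_b)\le\mathbb E\Big[\sum_ii\ell_i(x)-\gamma\sum_{l<i}il\,w_i^\top Kw_l-\gamma\sum_{l<i}il\langle w_i,\xi_l\rangle-2\gamma\sum_iA_i|w_i|^2\Big].\tag{14}$$

Let $\bar w=\sum_iiw_i/A$. Every quadratic form $Q$ satisfies
$$\frac1A\sum_{l<i}il\,Q(w_i-w_l)=\sum_iiQ(w_i-\bar w)=\sum_iiQ(w_i)-AQ(\bar w).\tag{15}$$
Put $Z=\frac1{2A}\sum_{l<i}il\|w_i-w_l\|^2$. We bound the first three terms of (14) in turn.

By strong convexity of $g^*$ and (15), the first term is at most
$$A\big(\langle\bar w,x\rangle-g^*(\bar w)\big)-Z .$$
The second term equals
$$-\tfrac\gamma2A^2|\bar w|^2+\tfrac\gamma2\sum_ii^2|w_i|^2 .$$
In the third term we may replace $w_i$ by $w_i-w_l$, because $\mathbb E\langle w_l,\xi_l\rangle=0$. Young's inequality gives
$$-\gamma\langle w_i-w_l,\xi_l\rangle\le\frac{(w_i-w_l)^\top S(w_i-w_l)}{2A}+\frac{A\gamma^2}2\xi_l^\top S^{-1}\xi_l .$$
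By (13) and (15), the third term therefore has expectation at most $\mathbb E[Z+\gamma\sum_ii|w_i|^2]$.

The two copies of $Z$ cancel. The total coefficient of $|w_i|^2$ is $\gamma(i^2/2+i-i(i+1))\le0$. What remains is $A\,\mathbb E\mathcal D_{\gamma A}(\bar w;x)$, and $\gamma A=s_j$. This proves (12).

**The in-place updates.** The definition of $y_i$ gives
$$x_b-x=\sum_i\frac{A_i}A(x_i-y_i)+\sum_i\Big(1-\frac{A_i}A\Big)(v_i-v_{i-1}).$$
By induction, $\mathrm{Cycle}(j,x,\omega)$ changes $h(\theta)$ by exactly $\omega(x^+-x)$. The top call thus ends with $h(\theta_{\rm out})=x^+$. Now (12), weak duality and $\Delta(s_j)\le\Delta(s)$ give the error bound.

**Cost.** Each level keeps $O(1)$ vectors, and there are $O(\log(2+s\operatorname{tr}K))$ levels. The step counts satisfy $T_0=1$ and $T_j\le bT_{j-1}+b\lceil3A^2k(s_j)\rceil$. Since $k(s_0)\ge1/4$ and $b\le(A/4)^\alpha$,
$$T_j\le C_b\sum_{l\le j}b^{j-l}k(s_l)\le C_b\sum_i\sum_{l\le j}\Big(\frac{s_j}{s_l}\Big)^\alpha\min\{1,s_l\lambda_i\}.$$
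For fixed $i$, the summand grows geometrically in $l$ while $s_l\lambda_i\le1$, and decays geometrically afterwards. The inner sum is therefore $O_\alpha(\min\{s_j\lambda_i,(s_j\lambda_i)^\alpha\})$. At the top level, either $j=0$ or $s_j\le As/4$. $\square$

### A.4 Proof of Theorem 4.4

Put $s=R^2/\epsilon\ge4/\lambda_1$ and $k=k(s)$, and suppose that $1\le T\le k/8$. Take $d=m=\operatorname{rank}K$, with $K$ diagonal. Let $\theta_0=0$ and $h(\theta)=K^{1/2}O\theta$, where $O$ is a Haar orthogonal matrix. The target is $y=(R\sqrt{\lambda_1},0,\dots,0)$, so $L_*=0$ is attained at distance $R$.

By linearity, we may assume that the algorithm makes $T$ orthonormal queries and returns a point in their span. Given the earlier answers, the image of the next query under $O$ is uniform on the unit sphere orthogonal to the earlier images (Dereziński et al., 2026, Theorem 3.1). So the images span a uniformly random $T$-dimensional subspace.

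Represent this subspace as the column space of a standard Gaussian matrix with rows $\gamma_1,\dots,\gamma_d\in\mathbb R^T$. Let $W=\sum_{i\ge2}\frac{\lambda_i}{1+s\lambda_i}\gamma_i\gamma_i^\top$. Then
$$2L(\theta_{\rm out})\ge\min_c\big\{\lambda_1(R-\gamma_1^\top c)^2+c^\top Wc\big\}=\frac{R^2}{1/\lambda_1+\gamma_1^\top W^{-1}\gamma_1}.$$
The matrix $W$ is the Gram matrix of $T$ independent Gaussian vectors. Their common covariance has norm at most $1/s$ and trace at least $(k-1)/s$.

The quantity $1/(W^{-1})_{ii}$ is the squared distance from one of these vectors to the span of the others. Conditionally on the others, it is a Gaussian quadratic form with norm at most $1/s$ and trace at least $(k-T)/s$. Lemma A.1 gives
$$\mathbb E\,\gamma_1^\top W^{-1}\gamma_1=\mathbb E\operatorname{tr}W^{-1}\le\frac{sT}{k-T-2}\le\frac s5 .$$
By Jensen's inequality, $2\,\mathbb EL(\theta_{\rm out})\ge R^2/(s/4+s/5)>2\epsilon$, a contradiction. $\square$

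### A.5 Proof of Theorem 3.1

In this section $c,C>0$ depend only on $p$. Take $L=\frac12e^\top He$, where $e=\theta-\theta^*$ and $H=\operatorname{diag}(\lambda_i)$.

**The potential.** Put $n_\ell=2^{\ell+3}D$ and $\mu_\ell=2^{-p(\ell+3)}$. Block $\ell$ consists of the coordinates in $(n_\ell,2n_\ell]$, whose eigenvalues lie in $[2^{-p}\mu_\ell,\mu_\ell]$. Write $e_\ell$ for the projection of $e$ on this block.

Let $\ell_*$ be the largest index with $\mu_{\ell_*}\ge2^{p+4}\epsilon/R^2$. The rank assumption ensures that blocks $0,\dots,\ell_*$ exist. Start with $\|e_\ell\|^2=R^2\mu_{\ell_*}/(2\mu_\ell)$ on these blocks and zero elsewhere, so that $\|e\|\le R$. Define
$$\Psi=\sum_{\ell=0}^{\ell_*}\frac{\omega_\ell}{\mu_\ell}\log\|e_\ell\|^2,\qquad\omega_\ell=2^{-\ell/4}\ \ (\ell<\ell_*),\qquad\omega_{\ell_*}=1 .$$
If $\mathbb EL(\theta_T)\le\epsilon$, then at time $T$ we have $\mathbb E\|e_\ell\|^2\le2^{p+1}\epsilon/\mu_\ell$. This is at most a quarter of the initial value. By Jensen's inequality, $\mathbb E\Psi$ must have dropped by at least $1/\mu_{\ell_*}\ge cR^2/\epsilon$. It suffices to show that one step lowers $\mathbb E\Psi$ by at most $C/D$.

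**One block.** Condition on the past and on the private randomness. The stepsize $a$ is then a function of $\zeta=\langle He,z\rangle/\|He\|$ and $q=z^\top Hz$. For block $\ell$, write
$$n=n_\ell,\qquad b=\frac a{\|e_\ell\|},\qquad x=\frac{\langle e_\ell,z\rangle}{\|e_\ell\|},\qquad y=\|z_\ell\|^2-x^2\sim\chi^2_{n-1}.$$
The step multiplies $\|e_\ell\|^2$ by $F=(1+bx)^2+b^2y$. Always $F\ge y/(x^2+y)>0$, so $\log F\ge-x^2/y$. Let $B$ be the event that $|x|>\sqrt n/10$ or $y<n/2$. We claim that
$$\log F\ge2bx\,1_{\{b^2n\le1\}}+\tfrac15\min\{1,b^2n\}-1_B\,(x^2/y+2|x|+1).\tag{16}$$
There are three cases.

- On $B$, the claim follows from $\log F\ge-x^2/y$.
- Off $B$ with $b^2n\le1$, we have $|bx|\le1/10$ and $F\ge(1+bx)^2(1+b^2n/3)$. Hence $\log F\ge2bx-b^2n/50+b^2n/4$.
- Off $B$ with $b^2n>1$, we have $F\ge1-|b|\sqrt n/5+b^2n/2\ge1.3$.

Since $n\ge8$ and $\Pr(B)\le Ce^{-cn}$, Cauchy–Schwarz bounds the mean of the last term in (16) by $Ce^{-cn}$. With the weights of $\Psi$, these errors total at most $C/D$.

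**The drift.** In expectation, we may replace $x_\ell$ in the first term of (16) by $\bar x_\ell=\mathbb E[x_\ell\mid\zeta,q]$. Put $\eta=|a|/\|He\|$. Lemma A.2, applied with $v=e_\ell/\|e_\ell\|$, gives
$$|b_\ell\bar x_\ell|\le W_\ell\,\mu_\ell(\eta+|b_\ell|),$$
for some $W_\ell\geq0$ with $\mathbb EW_\ell^{4p+1}\le C$. Let $W=\sum_\ell\omega_\ell W_\ell$, so that also $\mathbb EW^{4p+1}\le C$.

Half of the positive term in (16) absorbs the terms in $|b_\ell|$, because
$$\frac{b_\ell^2n_\ell}{10\mu_\ell}-2W_\ell|b_\ell|\ge-\frac{10\mu_\ell W_\ell^2}{n_\ell}.$$
The expected change of $\Psi$ is therefore at least $\mathbb ES-C/D$, where
$$S=\frac1{10}\sum_\ell\frac{\omega_\ell}{\mu_\ell}\min\{1,b_\ell^2n_\ell\}-2\eta W\,1_{\{b_\ell^2n_\ell\le1\text{ for some }\ell\}} .$$

Let $\eta_\ell=1/(\mu_\ell\sqrt{n_\ell})$, a geometric sequence with ratio $2^{p-1/2}$. Since $\|He\|\ge2^{-p}\mu_\ell\|e_\ell\|$, we have $b_\ell^2n_\ell\ge4^{-p}(\eta/\eta_\ell)^2$. Again there are three cases.

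- If $\eta>2^p\eta_{\ell_*}$, the indicator vanishes and $S\ge0$.
- If $\eta\le\eta_0$, then $S\ge cD\eta^2-2\eta W\ge-CW^2/D$.
- Otherwise $\eta_\ell\le\eta\le2^p\eta_\ell$ for some $\ell\le\ell_*$. With $G=\sqrt D\,2^{\ell/4}$, block $\ell$ gives $S\ge\eta_\ell(cG-CW)$. This is negative only if $G\le CW$. Since $\eta_\ell\le CG^{4p}/D$, we get $S\ge-CW^{4p+1}/D$.

Thus $\mathbb ES\ge-C/D$. It follows that $T\ge cDR^2/\epsilon\ge c\operatorname{tr}(K)R^2/\epsilon$. $\square$

### A.6 Auxiliary Lemmas

**Lemma A.1.** *Let $0\preceq P\preceq\nu I$ with $\operatorname{tr}P>2\nu$, and let $z$ be standard Gaussian. Then*
$$\mathbb E\frac1{z^\top Pz}\le\frac1{\operatorname{tr}P-2\nu},\qquad\frac I{\operatorname{tr}P+2\nu}\preceq\mathbb E\frac{zz^\top}{z^\top Pz}\preceq\frac I{\operatorname{tr}P-2\nu}.$$

*Proof.* Take $P$ diagonal and put $Q=z^\top Pz$. Write $1/Q=\int_0^\infty e^{-tQ}dt$. Both $\mathbb E[1/Q]$ and $\mathbb E[z_i^2/Q]$ are then at most
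$$\int_0^\infty\prod_j(1+2tP_{jj})^{-1/2}dt\le\int_0^\infty(1+2t\nu)^{-\operatorname{tr}P/(2\nu)}dt=\frac1{\operatorname{tr}P-2\nu},$$
by concavity of the logarithm. The off-diagonal entries vanish by symmetry. Finally, Cauchy–Schwarz gives $1\le\mathbb E[z_i^2/Q]\,\mathbb E[z_i^2Q]$, and $\mathbb E[z_i^2Q]=\operatorname{tr}P+2P_{ii}$. $\square$

**Lemma A.2.** *Let $H$ have a power-law spectrum with rank at least $C_pD$, and put $r=4p+1$. For unit vectors $f,v$ and standard Gaussian $z$,*
$$\big\|\mathbb E[\langle v,z\rangle\mid\langle f,z\rangle,\ z^\top Hz]\big\|_{L^r}\le C_p\big(|\langle v,f\rangle|+\|Hv\|\big).$$

The rank condition holds in Theorem 3.1 because $\epsilon\le c_pR^2$.

*Proof.* Write $\zeta=\langle f,z\rangle$, $q=z^\top Hz$, $\Pi=I-ff^\top$ and $v'=\Pi v$. Then $\langle v,z\rangle=\langle v,f\rangle\zeta+\langle v',z\rangle$, and $\|Hv'\|\le\|Hv\|+|\langle v,f\rangle|$. It suffices to bound the conditional mean of $\langle v',z\rangle$ by $C\|Hv'\|$ in $L^r$.

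Put $A=\Pi H$, and define the vector fields
$$Y=\frac{Az}{\|Az\|^2},\qquad X=v'-\langle Hv',z\rangle Y .$$
The matrix $A^\top A$ is $H^2$ minus a rank-one matrix. By interlacing, it has at least $\lceil20r\rceil D$ eigenvalues above a constant $c>0$. The negative moments of the chi-squared distribution then give $\big\|\|Az\|^{-2}\big\|_{L^{4r}}\le C/D$.

By construction $\langle X,f\rangle=\langle X,Hz\rangle=0$. So the derivative of any test function $\varphi(\zeta,q)$ along $X$ vanishes, and Gaussian integration by parts gives
$$\mathbb E\big[\varphi(\zeta,q)\,(\langle X,z\rangle-\operatorname{div}X)\big]=0 .$$
To handle the singularity, multiply $X$ by a smooth cutoff in $\|Az\|/\delta$ and let $\delta\to0$. The negative-moment bound justifies the limit. Expanding the identity yields
$$\mathbb E[\langle v',z\rangle\mid\zeta,q]=\mathbb E\big[\langle Hv',z\rangle(\langle Y,z\rangle-\operatorname{div}Y)-\langle Hv',Y\rangle\ \big|\ \zeta,q\big].$$
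Since $\|A\|\le1$, direct differentiation gives
$$|\langle Y,z\rangle-\operatorname{div}Y|\le\frac{|z^\top Az-\operatorname{tr}A|+2}{\|Az\|^2},\qquad\|Y\|=\frac1{\|Az\|}.$$
Gaussian hypercontractivity gives $\|z^\top Az-\operatorname{tr}A\|_{L^{3r}}\le C\|A\|_F\le C\sqrt D$. Conditional expectation contracts $L^r$, so Hölder's inequality gives the bound $C\|Hv'\|$. $\square$
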